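# Clipping Can Destroy the Convergence of FISTA Iterates in Denoiser-Driven Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha and Chaudhury proved that PnP-FISTA and RED-APG converge globally and linearly for linear inverse problems and a class of symmetric linear denoisers. We determine how much of this survives when each iterate is clipped to the intensity range $[0,1]$. For momentum tending to one, there is a sharp threshold $\kappa_*=(29+3\sqrt{93})/2\approx 28.97$ on the condition number of $A^\top A$. Below it, small steps make clipped PnP-FISTA converge linearly for every denoiser in the class. At or above it, there is a forward operator $A$ for which each admissible step size fails with some denoiser. We also find the largest limiting momentum, $\alpha_*\in(0.924,0.925)$, for which both clipped algorithms converge on the whole class. Finally, we show that failure occurs with the DSG-NLM denoiser itself. Inpainting is safe, but for box or binomial deblurring, and for superresolution with a blur that covers the sampling cell, each admissible step size fails for some guide image. These last examples use large images and a search window covering the image.

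## 1. Introduction

Plug-and-Play (PnP) [14] and Regularization-by-Denoising (RED) [11] reconstruct an image by alternating a data step with a denoiser. For linear denoisers, Sinha and Chaudhury [12] showed that the accelerated versions converge linearly for every momentum sequence $\alpha_k\to1$. They asked what their analysis might say about nonlinear denoisers.

We study one of the mildest nonlinearities: clipping pixel values to their physical range. Clipping is an orthogonal projection, so the update map remains a contraction and the unaccelerated algorithms still converge. We show that the accelerated algorithms can stop converging, and we find the exact limits of the guarantee.

### 1.1. Clipped PnP and RED

Let $f(x)=\frac12\|Ax-b\|^2$ be the loss, $W$ a linear denoiser, and $\Pi$ the projection onto $[0,1]^n$. Starting from $y_1=x_0$, we consider

$$x_k=\Pi(Py_k+Qb),\qquad y_{k+1}=x_k+\alpha_k(x_k-x_{k-1}).\tag{1.1}$$

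Throughout, $\{\alpha_k\}\subset[0,1]$ is an arbitrary fixed sequence with a limit $\alpha$. The FISTA sequence [4] has $\alpha=1$. *Clipped PnP-FISTA* is (1.1) with

$$P=WG,\qquad Q=\gamma WA^\top,\qquad G=I-\gamma A^\top A.\tag{1.2}$$

*Clipped RED-APG* is (1.1) with

$$P=H\big(\theta W+(1-\theta)I\big),\qquad Q=\mu HA^\top,\qquad H=(I+\mu A^\top A)^{-1}.\tag{1.3}$$

Deleting $\Pi$ gives the recursions analyzed in [12]. In general, (1.1) is not FISTA for a box-constrained objective, because $\Pi\circ W$ need not be a proximal map.

### 1.2. Relation to prior work

Linear convergence of unaccelerated PnP with kernel denoisers is studied in [2, 3, 13], and a divergent PnP-ADMM example with a nonsymmetric denoiser is given in [6]. These works concern affine iterations. For (1.1), one can use the theory of inertial fixed-point iterations. The update map is $3/4$-averaged, so the condition in [9, eq. (32)] gives convergence for nondecreasing momentum with $\alpha<(\sqrt{33}-5)/4\approx0.186$.

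Under the hypotheses of [12], recalled in Assumption 2.1, we prove the following.

- For $\alpha=1$, small steps rescue clipped PnP-FISTA on all problems of condition number $\kappa$ exactly when $\kappa<\kappa_*$ (Theorem 3.6).
- Both clipped algorithms converge on all problems exactly when $\alpha\le\alpha_*\approx0.925$ (Theorem 3.7).
- For $\alpha=1$, clipped PnP-FISTA can fail with DSG-NLM in deblurring and superresolution (Theorem 3.9).

Failure means nonconvergence from any given initialization, for almost every observation in an open set. The first two results are sharp over symmetric denoisers. We do not claim that they are sharp over kernel denoisers.

Several ingredients are known. The stability region of Nesterov's momentum for nonsymmetric affine maps is described by Akian, Gaubert, Qu and Saadi [1]. Lemma 3.2 is a form of the Zames–Falb criterion [16], brought to optimization by Lessard, Recht and Packard [7]. The numerical range of a product of two positive contractions is studied in [5, 17]. The three vectors in Theorem 3.7 are the extremal configuration for Bargmann invariants [10, 15]. Our contributions are the multipliers that match the linear obstructions exactly, the passage from instability to nonconvergence, and the realization by kernel denoisers.

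### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathrm i=\sqrt{-1}$. The numerical range is $\mathcal N(P)=\{x^*Px:x\in\mathbb C^n,\ \|x\|=1\}$. For real $P$, it is closed under conjugation and equals $\mathcal N(P^\top)$. For a set $S$ of pixels, $\mathbf 1_S$ is its indicator, $M_S$ consists of the rows of $M$ in $S$, and $M_{SS}$ is the principal submatrix. The extreme eigenvalues of $A^\top A$ are $\lambda_{\min}$ and $\lambda_{\max}$.

### 1.4. Organization

Section 2 describes the setting. The results are proved in Section 3, and the constants are evaluated in Section 4.

## 2. Background

**Assumption 2.1.** $W$ is symmetric with spectrum in $[0,1]$, and $\ker(A)\cap\operatorname{fix}(W)=\{0\}$. Moreover, $0<\gamma<1/\lambda_{\max}$ in (1.2), and $\mu>0$, $0<\theta\le1$ in (1.3).

Under this assumption $\|P\|<1$, because $\|Px\|=\|x\|$ forces $x$ to be fixed by both factors of $P$ [12]. Hence $x\mapsto\Pi(Px+Qb)$ has a unique fixed point $x^*$. It depends continuously on $b$ and is the only possible limit of (1.1).

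We say that (1.1) *converges globally and linearly* if, for all $x_0$ and $b$, we have $\|x_k-x^*\|=O(\beta^k)$ for some $\beta<1$. We say that it *fails* if there are $\delta>0$ and a nonempty open set $\mathcal O$ such that, for every $x_0$,

$$\limsup_{k\to\infty}\|x_k-x^*\|\ge\delta\quad\text{for almost every }b\in\mathcal O.$$

For the imaging results, the pixels form a periodic $N\times N$ grid. Let $\zeta(i)$ be the square patch of a guide image centered at pixel $i$. The DSG-NLM denoiser [12, 14], with bandwidth $\sigma$ and a box window covering the image, is

$$W=\vartheta\hat K+\operatorname{diag}(\mathbf 1-\vartheta\hat K\mathbf 1),\qquad \hat K=D^{-1/2}KD^{-1/2},\qquad \vartheta=1/\|\hat K\mathbf 1\|_\infty,\tag{2.1}$$

where $K_{ij}=\exp(-\|\zeta(i)-\zeta(j)\|^2/\sigma^2)$ and $D=\operatorname{diag}(K\mathbf 1)$.

A *blur* is a finitely supported function $a\ge0$ on $\mathbb Z^2$ with sum one. We put

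$$\hat a(\omega)=\sum_j a_je^{-\mathrm i\omega\cdot j},\qquad \chi(d)=\sum_j a_ja_{j+d},\qquad d_1=(1,0).$$

In deblurring, $A$ is convolution with $a$, and $\lambda_{\max}=1$. In superresolution, the convolution is followed by sampling on $\ell\mathbb Z^2$, where $\ell\ge2$ divides $N$. Here $\lambda_{\max}$ is the common row sum of $AA^\top$ and does not depend on $N$. In inpainting, $A^\top A$ is diagonal and nonzero. In all three cases, (2.1) satisfies the conditions on $W$ in Assumption 2.1 [12, Section 2].

## 3. Convergence Analysis

The analysis in [12] uses the fact that a product of two positive semidefinite matrices has real spectrum. Clipping adds a third factor. If $S$ is the set of unclipped pixels, the local dynamics are governed by $P_{SS}$, whose eigenvalues lie in $\mathcal N(P)$ but need not be real.

### 3.1. Preliminaries

Let $c(z)=z(1+\alpha-\alpha z)$. For $z=e^{-\mathrm i\omega}$, write $c(z)=|c(z)|e^{-\mathrm i\varphi(\omega)}$ with $\varphi$ continuous and $\varphi(0)=0$. Then $|c(z)|\ge1$, $\varphi(\pm\pi)=\pm\pi$, and

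$$\varphi'(\omega)=1-\operatorname{Re}\frac{\alpha z}{1+\alpha-\alpha z}>0\qquad(z\ne1).$$

Thus $c$ maps the unit circle onto a Jordan curve that meets each ray from the origin once. Define the *unstable region*

$$\mathcal U_\alpha=\{t/c(z):|z|=1,\ t>1\}.$$

It is open, misses $[0,1]$, and contains $\{|p|>1\}$. Its intersection with $\{|p|<2\}$ is connected. For a square matrix or scalar $M$, put

$$R(M)=\begin{pmatrix}(1+\alpha)M&-\alpha M\\ I&0\end{pmatrix}.$$

**Proposition 3.1.** *If $p\in\mathcal U_\alpha$, then $R(p)$ has one eigenvalue of modulus greater than one and one of modulus less than one. Moreover, $1-\varepsilon\in\mathcal U_1$ whenever*

$$(\operatorname{Im}\varepsilon)^2+\tfrac34|\varepsilon|^4>|\varepsilon|^2\operatorname{Re}\varepsilon.\tag{3.1}$$

*In particular, this holds if $(\operatorname{Im}\varepsilon)^2\ge|\varepsilon|^3>0$.*

*Proof.* By the argument principle, $c$ maps the open unit disc conformally onto the inside of the above curve. Hence $p\in\mathcal U_\alpha$ exactly when $pc(z)=1$ has a root with $|z|<1$. That root is simple and is the only one in the closed disc. The nonzero eigenvalues of $R(p)$ are the reciprocals of the roots, which proves the first claim.

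Let $w=1-1/\varepsilon$. Then (3.1) reads $(\operatorname{Im}w)^2>\frac14-\operatorname{Re}w$, which gives $|w|+\operatorname{Re}w>\frac12$. So $\operatorname{Re}\sqrt w>\frac12$, and $z=1-1/\sqrt w$ lies in the open disc. For $\alpha=1$, we have $c(z)=1-1/w=1/(1-\varepsilon)$. ∎

The next lemma is our tool for proving convergence.

**Lemma 3.2.** *Let $\|P\|<1$, and let $m(z)=m_0-\sum_{j\ge1}m_jz^j$ with $m_j\ge0$ and $\sum_{j\ge1}m_j\le m_0$. Suppose*

$$\operatorname{Re}\big[\overline{m(z)}\,(1-pc(z))\big]>0\qquad\text{for all }p\in\mathcal N(P),\ |z|=1,\ z\neq1.\tag{3.2}$$

*Then (1.1) converges globally and linearly. This remains true if $\Pi$ is the projection onto any nonempty closed convex set.*

*Proof.* Near $z=1$ we have $\operatorname{Re}(1-pc(z))>0$. By compactness, we can therefore increase $m_0$ slightly so that $\sum_{j\ge1}m_j<m_0$ and (3.2) holds on the whole circle.

The vectors $n_k=Py_k+Qb-x_k$ and $n^*=Px^*+Qb-x^*$ are outer normals to the convex set at $x_k$ and $x^*$. Put $e_k=x_k-x^*$, $s_k=n_k-n^*$ and $\phi_k=-\langle n^*,e_k\rangle$. For $k,l\ge1$,

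$$\langle s_k,e_k\rangle\ge\phi_k\ge0,\qquad\langle s_k,e_k-e_l\rangle\ge\phi_k-\phi_l.$$

Fix $2\le k_0\le k_1$ and stack the vectors with $k_0\le k\le k_1$ into $e$ and $s$. Let $Z$ delay such a stack by one step, inserting a zero. Summing the inequalities gives $\langle s,e\rangle\ge0$ and $\langle s,(I-Z^j)e\rangle\ge0$. Therefore $v=m(Z)e$ satisfies $\langle s,v\rangle\ge0$.

By (1.1), $(I-Pc(Z))e=r-s$, where

$$\|r\|\le2\sup_{k\ge k_0-1}|\alpha_k-\alpha|\,\|e\|+3\big(\|e_{k_0-1}\|+\|e_{k_0-2}\|\big).$$

The function $F(z)=(I-Pc(z))/m(z)$ is holomorphic in the disc and continuous on its closure. On the circle, its Hermitian part is at least $\epsilon I$ for some $\epsilon>0$. Since $F(Z)$ is a block Toeplitz matrix with symbol $F$, Parseval's identity gives

$$\epsilon\|v\|^2\le\langle F(Z)v,v\rangle=\langle r-s,v\rangle\le\|r\|\,\|v\|.$$

Also $\|v\|\ge(m_0-\sum_{j\ge1}m_j)\|e\|$. Hence $\|e\|\le C\|r\|$, with $C$ independent of $k_0$ and $k_1$.

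For large $k_0$, we absorb the first term in the bound on $r$ and let $k_1\to\infty$. The tails $E_k=\sum_{j\ge k}\|e_j\|^2$ are then finite and satisfy $E_k\le C'(E_{k-2}-E_k)$ for all large $k$. Thus they decay geometrically. ∎

An unstable eigenvalue does not by itself prove failure. Clipping is not injective and could send an open set of trajectories onto the stable manifold. We exclude this by analytic continuation.

Call $b$ *strict with free set $S$* if the coordinates of $Px^*+Qb$ lie in $(0,1)$ on $S$ and outside $[0,1]$ elsewhere.

**Lemma 3.3.** *Suppose $w^\top J=pw^\top$, where $p\in\mathcal U_\alpha$ and $|p|\le1$. Let $P(s),Q(s)$ be holomorphic for $|s|<2/|p|$, with*

$$P(s)_{SS}=sJ,\qquad w^\top Q(1/p)_S\ne0.$$

*Then the following holds for all but countably many real $s$ near $1$. Let $(P_\sigma,Q_\sigma)$ be real matrices that are real-analytic in small $\sigma>0$ and tend to $(P(s),Q(s))$ as $\sigma\to0$. Suppose that, for small $\sigma$, $\|P_\sigma\|<1$ and some observation is strict with free set $S$. Then (1.1) fails for all but countably many small $\sigma$.*

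*Proof.* **Step 1: slowly growing solutions.** We recall the Lyapunov–Perron argument for

$$\xi_{k+1}=M\big(\xi_k+\alpha_k(\xi_k-\xi_{k-1})\big),\qquad k\ge k_0.\tag{3.3}$$

Suppose $R=R(M_0)$ has no eigenvalue of modulus $\beta>0$. Let $E_-$ and $E_+$ be its spectral projections inside and outside that circle. With $z_k=(\xi_k,\xi_{k-1})$, write (3.3) as $z_{k+1}=(R+\Delta_k)z_k$. A sequence $z_k=O(\beta^k)$ is a solution exactly when

$$z_k=R^{k-k_0}E_-z_{k_0}+\sum_{j=k_0}^{k-1}R^{k-1-j}E_-\Delta_jz_j-\sum_{j\ge k}R^{k-1-j}E_+\Delta_jz_j.$$

The $\Delta_j$ are uniformly small for $M$ in a fixed complex neighborhood of $M_0$ and all large $k_0$. A Neumann series in the norm $\sup_k\beta^{k_0-k}\|z_k\|$ then gives exactly one such solution for each value of $E_-z_{k_0}$. So the $O(\beta^k)$ solutions form a space of dimension $\operatorname{rank}E_-$. It is defined by an equation $L_{k_0}(M)z_{k_0}=0$, with $L_{k_0}$ holomorphic.

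**Step 2: continuation in $s$.** An *itinerary* is a sequence of pixel sets $S_k$ that equals $S$ for all large $k$. There are countably many. Its *response* to a vector $d$ is the sequence $\xi_k$ obtained from (1.1) with $x_0=0$ and $b=d$, with $\Pi$ replaced at step $k$ by the coordinate projection onto $S_k$.

Choose a real $d$ such that $g(s)=w^\top Q(s)_Sd$ is nonzero at $s=1/p$. Fix an itinerary and put $t=sp$. The functions $u_k=w^\top(\xi_k)_S$ are holomorphic for $|t|<2$. For large $k$,

$$u_{k+1}=t\big(u_k+\alpha_k(u_k-u_{k-1})\big)+g.$$

Apply Step 1 with $\beta=1$ to $u_k+g/(t-1)$. The set of $t\in\mathcal U_\alpha\cap\{|t|<2\}$ for which $u_k$ is bounded is locally the zero set of a holomorphic function. By connectedness, it is either discrete or the whole domain.

To exclude the second case, take $t$ real and near $1$. Set $v_k=\operatorname{Re}(u_k/g)$ and $D_k=v_k-v_{k-1}$, so that

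$$D_{k+1}=t\alpha_kD_k+(t-1)v_k+1.$$

At $t=1$, $D_k\le0$ implies $D_{k+1}\ge D_k+1$. Hence $D_l>0$ for some large $l$. By continuity, for $t$ slightly larger than $1$ we have $D_l>0$ and $(t-1)v_l+1>\frac12$. Induction gives $D_k>\frac12$ for all $k>l$, so $u_k$ is unbounded.

Discard the exceptional values of $s$ for all itineraries, and those for which $I-sJ$ is singular. Fix a remaining $s$ near $1$. Choose $\beta>1$ below the spectral radius of $R(sp)$ and different from the moduli of the eigenvalues of $R(sJ)$. For $M=sp$, the bounded solutions of (3.3) and the $O(\beta^k)$ solutions both form a line, so they coincide. Hence no itinerary has an $O(\beta^k)$ response to $d$.

**Step 3: perturbation in $\sigma$.** Apply Step 1 with $M_0=sJ$ and $M=(P_\sigma)_{SS}$, after subtracting the constant solution $(I-M)^{-1}(Q_\sigma)_Sd$. This is valid on an interval of small $\sigma$ that does not depend on the itinerary. For each itinerary, $L_{k_0}(M)z_{k_0}$ is real-analytic in $\sigma$ and has a nonzero limit as $\sigma\to0$. So it has countably many zeros. For all but countably many small $\sigma$, every itinerary therefore has an unbounded response to $d$.

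**Step 4: nonconvergence.** Let $\mathcal O$ be a small neighborhood of a strict observation, and fix $x_0$. The *pattern* of a step records which pixels are clipped from below and which from above. For a small $\delta>0$ independent of $x_0$ and $b\in\mathcal O$, the inequality $\limsup\|x_k-x^*\|<\delta$ forces the pattern to agree eventually with that of $x^*$.

There are countably many such pattern sequences. If $b$ and $b'$ produce the same one, then $x_k(b)-x_k(b')$ is a bounded response to $b-b'$. Thus $b-b'$ lies in a proper subspace determined by the itinerary. The observations in question are therefore covered by countably many proper affine subspaces. ∎

**Corollary 3.4.** *Consider (1.2), or (1.3) with $\theta=1$, under Assumption 2.1. Suppose $W$ and $A$ are invertible and some $P_{SS}$ has an eigenvalue in $\mathcal U_\alpha$. Then the algorithm fails with the denoiser $sW$ for some $s\in(0,1)$.*

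*Proof.* Replacing $W$ by $sW$ gives the pair $(sP,sQ)$ or $(sP,Q)$, and $Q$ is invertible. Let $z$ equal $\frac12$ on $S$ and $-1$ elsewhere. Solving $P(s)\Pi z+Q(s)b=z$ for $b$ gives a strict observation. Apply Lemma 3.3 with a family that is constant in $\sigma$. ∎

Finally, we need a bound on the numerical range. Let $M_1,M_2$ be symmetric with spectra in $[0,1]$. For a complex unit vector $x$, put $l=x^*M_1x$, $t=x^*M_2x$ and $s=\|M_2x-tx\|$. Since $\|M_1x-lx\|^2\le l(1-l)$, the Cauchy–Schwarz inequality gives

$$|x^*M_1M_2x-lt|\le s\sqrt{l(1-l)}.\tag{3.4}$$

**Proposition 3.5.** *If in addition $M_2$ is invertible, then for $p\in\mathcal N(M_1M_2)$ and $0\le\psi<\pi/3$,*

$$\operatorname{Re}(e^{2\mathrm i\psi}p)>-\frac1{8\cos^2\psi}.$$

*Proof.* Using (3.4) and minimizing over $l$, we get

$$2\operatorname{Re}(e^{2\mathrm i\psi}p)\ge t\cos2\psi-\sqrt{t^2\cos^22\psi+s^2}.$$

Let $h=1/(4\cos^2\psi)<1$. Then $t\cos2\psi+h\ge0$, and

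$$(t\cos2\psi+h)^2-t^2\cos^22\psi-s^2=(t-h)^2+x^*(M_2-M_2^2)x.$$

The last term vanishes only if $M_2x=x$, in which case $t=1\neq h$. So the right side is positive, and $2\operatorname{Re}(e^{2\mathrm i\psi}p)>-h$. ∎

### 3.2. Sharp thresholds

We first keep the FISTA momentum and ask whether a smaller step size restores convergence.

In the counterexamples we identify $\mathbb R^4$ with $\mathbb C^2$, so that Hermitian $2\times2$ matrices become real symmetric $4\times4$ matrices. We take $S$ to be the two pixels forming the first complex coordinate. The complex entry $P_{11}$ is then an eigenvalue of $P_{SS}$.

**Theorem 3.6.** *Let $\alpha_k\to1$ and $\kappa_*=(29+3\sqrt{93})/2$.*

1. *For $1\le\kappa<\kappa_*$, there is $\gamma_0>0$ depending only on $\kappa$ with the following property. Under Assumption 2.1, clipped PnP-FISTA converges globally and linearly whenever $\lambda_{\max}/\lambda_{\min}\le\kappa$ and $\gamma\lambda_{\max}<\gamma_0$.*
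2. *For $\kappa\ge\kappa_*$, there is $A\in\mathbb R^{4\times4}$ with $\lambda_{\max}/\lambda_{\min}=\kappa$ such that, for every $\gamma\in(0,1/\lambda_{\max})$, clipped PnP-FISTA fails for some $W$ satisfying Assumption 2.1.*

*Proof.* (1) Let $r_-<r_+$ be the roots of $t^2-\frac{31}2t+\frac{31}4$. Then $r_+/r_-=\kappa_*$ and $r_->\frac12$. We first show that

$$\Phi(y,t):=(3+y)\big(y^2-3y+(3+y)t\big)-y(r_+-t)(t-r_-)\ge0\tag{3.5}$$

for $y\ge0$ and $t\ge r_-$. Expanding,

$$\Phi=(y-\tfrac32)^2(y+4)+(y-\tfrac32)(y-6)(t-1)+y(t-1)^2.$$

For $y\ge\frac65$, this is nonnegative because $(y-6)^2\le4y(y+4)$. For $y\le\frac65$, we have $\partial_t\Phi\ge(\frac32-y)(6-y)-y>0$. Hence

$$\Phi(y,t)\ge\Phi(y,r_-)=(3+y)\big(y^2-(3-r_-)y+3r_-\big).$$

The last quadratic has discriminant $\frac54-\frac52r_-<0$, which proves (3.5).

Choose $r_-<t_-\le t_+<r_+$ with $t_+/t_-=\kappa$. Write $\gamma A^\top A=\tau B$ with $\tau=\gamma\lambda_{\max}/t_+$, so that $B$ has spectrum in $[t_-,t_+]$. For a unit vector $x$ and $t=x^*Bx$, we have

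$$\|Bx-tx\|^2\le q(t):=(t_+-t)(t-t_-).$$

By (3.4), every $p\in\mathcal N(P)$ therefore satisfies

$$\big|1-p-\tau t-h(1-\tau t)\big|\le\tau\sqrt{h\,q(t)}\tag{3.6}$$

for some $h\in[0,1]$ and $t\in[t_-,t_+]$.

We verify (3.2) for $m=\frac32\tau+u$, where $u=1-z$. On the circle, $2\operatorname{Re}u=|u|^2$ and $c=1-u^2$. Put $y=|u|^2/\tau$. Below, $o(1)$ denotes terms that tend to zero as $(\tau,u)\to0$, uniformly in the other variables. Direct computation gives

$$\operatorname{Re}(\bar mu^2)=\tfrac32\tau\big(\tfrac12|u|^4-|u|^2\big)+\tfrac12|u|^4\ge\tfrac12\tau^2(y^2-3y),$$

$$\operatorname{Re}(\bar mc)=\tfrac12\tau(3+y)(1+o(1)),\qquad |mc|^2=\tau\big(y+o(1)(1+y)\big).$$

Write $1-pc=u^2+c(1-p)$, use (3.6), and minimize over $h\ge0$. This yields

$$\begin{aligned}\operatorname{Re}[\bar m(1-pc)]&\ge\operatorname{Re}(\bar mu^2)+\tau t\operatorname{Re}(\bar mc)-\frac{\tau^2q(t)|mc|^2}{4(1-\tau t)\operatorname{Re}(\bar mc)}\\&\ge\frac{\tau^2}2\Big[\underbrace{y^2-3y+(3+y)t-\frac{y\,q(t)}{3+y}}_{\Psi(y,t)}-o(1)(1+y)\Big].\end{aligned}$$

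Since $q(t)<(r_+-t)(t-r_-)$, (3.5) gives $\Psi>0$ for $y>0$. Also $\Psi(0,t)=3t>0$, and $\Psi\sim y^2$ as $y\to\infty$. So $\Psi/(1+y)$ has a positive lower bound. Thus (3.2) holds whenever $\tau,|u|\le\delta$, for some $\delta=\delta(\kappa)\in(0,1)$.

It remains to treat $|u|\ge\delta$. For real $p$ and any $\alpha$,

$$\operatorname{Re}[\bar u(1-pc)]=\tfrac12|u|^2\big(1-p+2(1-\alpha)p+\alpha p|u|^2\big).\tag{3.7}$$

For $\alpha=1$ and $p\in[0,1]$, this is at least $\delta^4/2$. Now $m=u+O(\tau)$, and $\mathcal N(P)$ lies within $O(\tau)$ of $[0,1]$. Hence (3.2) also holds here for small $\tau$, and Lemma 3.2 applies.

(2) Let $B$ be a real symmetric $2\times2$ matrix with eigenvalues $1$ and $1/\kappa$. As its eigenvectors rotate, $B_{12}^2/B_{11}^2$ takes every value from $0$ to $(\kappa-1)^2/(4\kappa)$. The latter is at least $27/4$ because $\kappa\ge\kappa_*$. Choose $B$ with $B_{12}^2=\frac{27}4B_{11}^2$, and let $A=B^{1/2}$ act on $\mathbb C^2$.

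Given $\gamma\in(0,1)$, put $t=\gamma B_{11}\in(0,1)$ and $W=vv^*$, where $v=(\sqrt{1-t/2},\,\mathrm i\sqrt{t/2})^\top$. Then $\varepsilon=1-P_{11}$ satisfies

$$\operatorname{Re}\varepsilon=\tfrac32t(1-\tfrac t3),\qquad(\operatorname{Im}\varepsilon)^2=\tfrac{27}8t^3(1-\tfrac t2),\qquad|\varepsilon|^2\ge\tfrac94t^2.$$

Subtract the right side of (3.1) from the left and divide by $\frac{27}8t^3$. The result is at least

$$(1-\tfrac t2)^2(1-t)+\tfrac98t-(1-\tfrac t3)^3=\tfrac18t+\tfrac{11}{12}t^2-\tfrac{23}{108}t^3>0.$$

So $P_{11}\in\mathcal U_1$. This persists when the zero eigenvalue of $W$ is slightly increased, and Corollary 3.4 applies. ∎

Thus small steps give no guarantee on ill-conditioned problems. A modest reduction of the momentum does give one. Define

$$F_\alpha(x)=x\Sigma^2-(3\alpha-1)(1+\alpha)\Sigma+\alpha(1+\alpha)^2(3-x^2),\qquad\Sigma=3+3x+x^2.$$

For $x\ge0$ and $\alpha\in[0,1]$,

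$$\partial_\alpha F_\alpha=(1+3\alpha)\big((1+\alpha)(3-x^2)-2\Sigma\big)\le0.$$

Hence the values $\alpha\in[0,1]$ for which $F_\alpha\ge0$ on $[0,\infty)$ form an interval $[0,\alpha_*]$. We show in Section 4 that $0.924<\alpha_*<0.925$.

**Theorem 3.7.** *Let $\alpha_k\to\alpha$. If $\alpha\le\alpha_*$, then clipped PnP-FISTA and clipped RED-APG converge globally and linearly under Assumption 2.1. If $\alpha>\alpha_*$, each of them fails on some four-pixel problem satisfying Assumption 2.1.*

*Proof.* The case $\alpha=0$ is included below by noting that then $|c|=1$. For $z=e^{-\mathrm i\omega}$ with $0<\omega\le\pi$, put $\psi=(\pi-\varphi(\omega))/3\in[0,\pi/3)$. We claim that

$$|c(z)|\le8\cos^3\psi\quad\text{for all }\omega\in(0,\pi]\tag{3.8}$$

holds exactly when $\alpha\le\alpha_*$. It clearly holds for $\alpha=0$.

For $\alpha>0$, put $r=|c|^{1/3}$. The function $t^3-3t$ increases on $[1,\infty)$ and equals $-2\cos\varphi$ at $t=2\cos\psi$. So the inequality in (3.8) is equivalent to $r^6-3r^4+2\operatorname{Re}c\le0$. With $x=r^2-1>0$ and $y=1-\cos\omega$, we have

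$$x\Sigma=2\alpha(1+\alpha)y,\qquad\operatorname{Re}c=1+(3\alpha-1)y-2\alpha y^2.$$

Substitution gives

$$r^6-3r^4+2\operatorname{Re}c=-\frac{xF_\alpha(x)}{\alpha(1+\alpha)^2}.$$

This proves (3.8) for $\alpha\le\alpha_*$. If $\alpha>\alpha_*$, then $F_\alpha(x)<0$ for some $x\ge0$. Since $F_\alpha\ge F_1\ge x(10x-3)$, we have $0<x<0.3$. This value is attained, because $x$ ranges over $(0,(1+2\alpha)^{2/3}-1]$. The claim follows.

Suppose $\alpha\le\alpha_*$. We use the multiplier

$$m(z)=(1-z)^{2/3}(1+\alpha-\alpha z)^{1/3}.$$

It satisfies $m(1)=0$ and $m'(0)<0$. Its second derivative,

$$m''(z)=-\tfrac29(1-z)^{-4/3}(1+\alpha-\alpha z)^{-5/3},$$

has negative Taylor coefficients. So $m$ has the form required by Lemma 3.2. Its argument at $e^{-\mathrm i\omega}$ is $(\pi-\omega)/3+(\omega-\varphi)/3=\psi$.

Proposition 3.5 applies to $P$ in (1.2) and to $P^\top$ in (1.3). Since $\psi+\varphi=\pi-2\psi$, it gives

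$$\frac{\operatorname{Re}[\bar m(1-pc)]}{|m|}=\cos\psi+|c|\operatorname{Re}(e^{2\mathrm i\psi}p)>\cos\psi-\frac{|c|}{8\cos^2\psi}\ge0.$$

Negative $\omega$ follows by conjugation. Lemma 3.2 now gives convergence.

Suppose $\alpha>\alpha_*$, and choose $\omega$ violating (3.8). The point with argument $\varphi/3$ on the segment from $1$ to $e^{2\pi\mathrm i/3}$ is

$$1-t+te^{2\pi\mathrm i/3}=\frac{e^{\mathrm i\varphi/3}}{2\cos\psi}$$

for some $t\in[0,1]$. Let $v_j=(\sqrt{1-t},\sqrt t\,e^{2\pi\mathrm ij/3})^\top$ and $M_j=v_jv_j^*$. Then

$$p:=v_0^*M_1M_2v_0=\frac{e^{\mathrm i\varphi}}{8\cos^3\psi}.$$

Thus $pc(z)>1$, so $p\in\mathcal U_\alpha$.

Take an orthonormal basis starting with $v_0$, and perturb $M_1,M_2$ slightly so that their spectra lie in $(0,1)$. For PnP, choose $W=M_1$ and $A$ with $G=M_2$. For RED, choose $\theta=1$, $W=M_2$ and $A$ with $H=M_1$. Corollary 3.4 completes the proof. ∎

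In particular, replacing the FISTA sequence by $\min\{\alpha_k,0.92\}$ restores linear convergence under Assumption 2.1, without changing the fixed point.

### 3.3. Extension to kernel denoisers

The counterexamples above use general symmetric matrices. We now turn to the three applications in [12]. Inpainting is safe.

**Corollary 3.8.** *If Assumption 2.1 holds and $A^\top A$ is diagonal, both clipped algorithms converge globally and linearly for every $\alpha\in[0,1]$.*

*Proof.* Multiply the iterates by the positive diagonal matrix $G^{1/2}$ for PnP, or by $H^{-1/2}$ for RED. Then $\Pi$ becomes the projection onto another box, and $P$ becomes symmetric with spectrum in $[0,1)$. By (3.7), Lemma 3.2 applies with $m=1-z$. ∎

After this change of variables, the iteration is an accelerated projected gradient method on a strongly convex quadratic, so the corollary is closely related to [8]. The other two applications behave differently.

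**Theorem 3.9.** *Let $\alpha_k\to1$. Fix a patch size, a blur $a$, and $\gamma\in(0,1/\lambda_{\max})$. Consider either*

1. *superresolution by a factor $\ell\ge2$, where the support of $a$ contains an $\ell\times\ell$ square; or*
2. *deblurring, where some frequency $\omega$ satisfies*
$$27\,|\hat a(\omega)|^2<\gamma\,\chi(d_1)^2\sin^2\omega_1.\tag{3.9}$$

*Then, on every sufficiently large grid, there are a guide image in $[0,1]^n$ and a bandwidth for which clipped PnP-FISTA with the denoiser (2.1) fails. The set $\mathcal O$ can be placed within any prescribed distance of the noiseless measurement of some image in $[0,1]^n$.*

Box and binomial blurs of size at least $2\times2$ have $\chi(d_1)>0$ and a zero of $\hat a$ with $\omega_1=\pi/2$. They therefore satisfy (3.9) for every $\gamma$. In both cases of the theorem, $A$ is nonnegative and has no zero column.

We build the guide from separated pieces. Let $\Gamma$ be a quotient group of $\mathbb Z^2$. An *island* is a rectangle of pixels, some of which are declared *free*, with labels $i\mapsto i+o\in\Gamma$ for some offset $o$. Given finitely many islands, we move them apart by translations that preserve $A^\top A$, carrying the labels along. We require that:

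- the regions covered by the patches of different islands are disjoint and nonadjacent;
- rows of $A$ that meet different islands have disjoint supports.

A *class* is the set of all island pixels with a given label, and $S$ is the set of free pixels. Define a matrix indexed by the classes:

$$T_{CC'}=\frac1{|C|}\,\mathbf 1_C^\top G\,\mathbf 1_{C'\cap S}.$$

**Lemma 3.10.** *Suppose $T$ has an eigenvalue in $\mathcal U_1$. Suppose also that there is a positive vector $e$ such that, within each class, $A^\top e$ is strictly larger at the free pixels than at the others. Then the conclusion of Theorem 3.9 holds.*

*Proof.* **The guide.** For each class $C$, add a set $\tilde C$ of $|C|$ single-pixel islands with the same label. We call these *twins*. Add also three separated *auxiliary* pixels. None of the added pixels is free.

Define an image $g^0$ with values in $(0,1)$ as follows. Assign distinct values to the elements of $\Gamma$, and use the rule $i\mapsto i+o$ on all patches of each island. Give the three auxiliary patches one new constant value. Give every remaining pixel a value used nowhere else.

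Since islands are rectangles, the patch of any pixel that is neither an island pixel nor auxiliary contains one of these unique values. So the groups of pixels with equal patches are the sets $C\cup\tilde C$, the auxiliary triple, and singletons.

Use the guide $g^0+\sigma g^1$, where $g^1$ equals one constant on the twin patches, another on the third auxiliary patch, and zero elsewhere. As $\sigma\to0$, $K$ becomes block diagonal over these groups. The limiting affinity between $C$ and $\tilde C$ is some $q_1$, and that between the third auxiliary pixel and the other two is some $q_2$. We may choose $q_1,q_2\in(0,1)$ freely. All other affinities within a group equal one.

In the limit, $\hat K\mathbf 1$ equals one outside the triple. For small $q_2$, its maximum is attained only at the first two auxiliary pixels, and

$$\frac1\vartheta=\frac2{2+q_2}+\frac{q_2}{\sqrt{(2+q_2)(1+2q_2)}}=1+\Big(\frac1{\sqrt2}-\frac12\Big)q_2+O(q_2^2).\tag{3.10}$$

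These two pixels have identical rows of $K$ for every $\sigma$. Hence (2.1) is real-analytic in small $\sigma>0$.

The limiting denoiser is the identity on singletons. For $i\in C$, it acts by

$$(Wv)_i=w_0v_i+w_1\operatorname{mean}_C(v)+w_2\operatorname{mean}_{\tilde C}(v),$$

and symmetrically on $\tilde C$. Here $w_0=1-\vartheta$, $w_1=\vartheta/(1+q_1)$ and $w_2=q_1w_1$. For small $\eta>0$ and $s$ slightly below $1$, we can thus arrange

$$w_0=s\eta,\qquad w_1=s(1-\eta),\qquad w_2=1-s<w_1.$$

Call this limit $W(s)$.

**The unstable eigenvalue.** Let $E$ be the orthogonal projection onto the span of the indicators $\mathbf 1_C$, and let $W_\eta=\eta I+(1-\eta)E$. Since $G$ does not couple different islands,

$$P(s)_{SS}=sJ,\qquad J=(W_\eta G)_{SS},\qquad\|J\|\le1.$$

The matrices $(EG)_{SS}$ and $T$ are products of the same two rectangular matrices in opposite orders. They have the same nonzero eigenvalues. So, for small $\eta$, $J$ has an eigenvalue $p\in\mathcal U_1$ close to the given one. Let $w$ be a left eigenvector.

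By (3.10), $q_2$ is holomorphic in $w_0$ near zero. Hence, for small $\eta$, $W(s)$ extends holomorphically to $|s|<2/|p|$.

If $w^\top Q(1/p)_S$ were zero, then

$$w^\top=w^\top P(1/p)_{SS}=w^\top W(1/p)_{SS}=p^{-1}w^\top(W_\eta)_{SS}.$$

This would force $p\in[0,1]$, which is impossible. Thus $P(s),Q(s)$ satisfy the hypotheses of Lemma 3.3. Fix a nonexceptional $s$ slightly below $1$.

**The observation.** Let $\rho=\gamma A^\top e>0$. For $b=Ax+e$, we have $Px+Qb=W(x+\rho)$. For each class, choose $\tau_C>0$ strictly below the values of $\rho$ on $C\cap S$ and strictly above those on $C\setminus S$. Set

$$x_i=\frac{w_0}{1-w_0}\max\{\rho_i-\tau_C,0\}\quad(i\in C),$$

$$\mu_C=\operatorname{mean}_C(x+\rho)>0,\qquad\tilde\mu_C=-\frac{w_0\tau_C+w_1\mu_C}{w_2}.$$

Set $x=0$ on the twins. For each twin in $\tilde C$, change $e$ in one row meeting it, so that $\rho=\tilde\mu_C$ there. This does not change $\rho$ on the other islands or on the triple. Then $z=W(s)(x+\rho)$ satisfies the following.

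- On $C$, $z_i=w_0(x_i+\rho_i-\tau_C)$. This equals $x_i>0$ at free pixels and is negative at the others.
- On $\tilde C$, $z_i=(w_0+w_1)\tilde\mu_C+w_2\mu_C<0$, because $w_2<w_1$.
- On the triple we set $x=1$. Then $z>1$, because $\rho>0$ there.
- On a singleton, $z_i=x_i+\rho_i$. We set $x_i=1$ if $\rho_i>0$ and $x_i=0$ if $\rho_i<0$.

We can avoid $\rho_i=0$ in the last case. Indeed, $\rho_i$ is affine in at most one modified entry of $e$, and was positive before the modification. That entry is a nonconstant affine function of $\tau_C$, because $w_1<1-w_0$. So only finitely many values of each $\tau_C$ must be avoided.

Multiplying $e$ and all $\tau_C$ by a small constant makes $x_i<1$ on $S$ and makes $\|b-Ax\|$ as small as we wish. Now $x$ is a fixed point at which all clipping inequalities are strict. Since $I-sJ$ is invertible, such a fixed point with free set $S$ persists for small $\sigma$. Finally, $\|P_\sigma\|<1$ by Section 2, so Lemma 3.3 gives failure. ∎

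*Proof of Theorem 3.9.* A *domino* is an island $\{i,j\}$ with $j=i+d_1$ in which only $i$ is free. Write $B=A^\top A$.

(1) A square of side $L$ meets only $(L/\ell+O(1))^2$ rows of $A$. Hence $A$ has a finitely supported null vector. Choose a real unit null vector $\nu$ with minimal support $F$. Then $|F|\ge2$, and $\ker B_{FF}$ is spanned by $\nu$.

Let $V$ be the bounding rectangle of $F$, and let $i_-\ne i_+$ be the lexicographically first and last points of $F$. Put $u=i_+-i_-+d_1$ and $\Gamma=\mathbb Z^2/4u\mathbb Z$. The sets $V+ku$, $0\le k\le3$, are disjoint in $\Gamma$. For each such $k$, take:

- $n_1$ copies of $V$, with free set $F$ and offset $ku$;
- one domino $\{i,j\}$, with labels $i_++ku$ and $i_-+(k+1)u$.

The four dominoes are translates by $\ell\mathbb Z^2$ of one with $B_{ji}>0$. Such a domino exists by the assumption on $a$.

The matrix $T$ commutes with the shift of labels by $u$. Restrict it to vectors with $v_{o+u}=\mathrm iv_o$, represented by their values on $V$. Then

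$$I-T=(n_1I+\Delta)^{-1}(n_1M_0+M_1).$$

Here $\Delta=\operatorname{diag}(\mathbf 1_{\{i_-,i_+\}})$ and $M_0=I-G_{VV}\operatorname{diag}(\mathbf 1_F)$. The only nonzero rows of $M_1$ are

$$(M_1v)_{i_+}=\gamma B_{ii}v_{i_+},\qquad(M_1v)_{i_-}=v_{i_-}-\mathrm i\gamma B_{ji}v_{i_+}.$$

The matrix $M_0$ is block triangular with diagonal blocks $\gamma B_{FF}$ and $I$. So zero is a simple eigenvalue, with left and right eigenvector $\nu$. By first-order perturbation, $I-T$ has an eigenvalue

$$\varepsilon=\frac{\nu^\top M_1\nu}{n_1}+O(n_1^{-2}),\qquad\operatorname{Im}(\nu^\top M_1\nu)=-\gamma B_{ji}\nu_{i_-}\nu_{i_+}\ne0.$$

For large $n_1$, we get $(\operatorname{Im}\varepsilon)^2\ge|\varepsilon|^3>0$, so $1-\varepsilon\in\mathcal U_1$.

The only classes with both free and nonfree pixels have labels $i_-+ku$. Their free pixels lie in copies of $V$, and their nonfree pixel lies in a domino. Take $e$ small and positive on the rows meeting dominoes, and equal to one elsewhere. Lemma 3.10 applies.

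(2) Since (3.9) is strict, we may assume $\omega\in(2\pi/L)\mathbb Z^2$ for some integer $L$. Let $\Gamma=\mathbb Z^2/L\mathbb Z^2$. For every offset, take $n_1$ entirely free copies of a square $V$ and $n_2$ dominoes. Then $T$ is circulant on $\Gamma$, and $I-T$ has the eigenvalue

$$\frac{n_1\gamma\sum_{i,j\in V}\chi(j-i)e^{\mathrm i\omega\cdot(j-i)}+n_2\big(1+\gamma\chi(0)+\gamma\chi(d_1)e^{\mathrm i\omega_1}\big)}{n_1|V|+2n_2}.$$

As $V$ grows, the double sum divided by $|V|$ tends to $|\hat a(\omega)|^2$. So, for any $t\in(0,\frac12)$, this eigenvalue can be made arbitrarily close to

$$\varepsilon=(1-2t)\gamma|\hat a(\omega)|^2+t\big(1+\gamma\chi(0)+\gamma\chi(d_1)e^{\mathrm i\omega_1}\big).$$

Take $t=\gamma^2\chi(d_1)^2\sin^2\omega_1/27$. By (3.9), $\gamma|\hat a(\omega)|^2<t$. Since $\chi(0)+\chi(d_1)\le1$, we get $|\varepsilon|\le3t$. Hence $(\operatorname{Im}\varepsilon)^2=27t^3\ge|\varepsilon|^3>0$. As $\mathcal U_1$ is open, $T$ has an eigenvalue in it for suitable $V,n_1,n_2$.

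On the rows meeting a domino $\{i,j\}$, let $e=\mathbf 1+\frac12A(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$. Elsewhere let $e=2$. Then $e>0$, and $A^\top e=2$ on the squares. All dominoes have the same two values of $A^\top e$. These are at most $\frac32$ and satisfy

$$(A^\top e)_i-(A^\top e)_j=\tfrac12\|A(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})\|^2>0.$$

Lemma 3.10 applies again. ∎

In these examples, both unclipped PnP-FISTA and clipped PnP-ISTA converge linearly. The failure comes from combining clipping with momentum.

## 4. Numerical values

We first locate $\alpha_*$. Expanding the polynomial,

$$F_\alpha(x)=3(1+\alpha)(1-\alpha)^2+(9-3h)x+\big(18-h-\alpha(1+\alpha)^2\big)x^2+15x^3+6x^4+x^5,$$

where $h=(3\alpha-1)(1+\alpha)$. Using $15x(x-0.05)^2\ge0$, we obtain for $x\ge0$

$$F_{0.924}(x)\ge0.0333-1.266x+12.67x^2.$$

This quadratic has negative discriminant. On the other hand, $F_{0.925}(0.05)<-0.0002$. Hence $0.924<\alpha_*<0.925$.

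Next, consider the blur used in the experiments of [12], a $25\times25$ Gaussian with standard deviation $1.6$. Take $\omega=(\pi/2,\pi)$. The truncation error is below $10^{-13}$, and Poisson summation gives

$$|\hat a(\omega)|\approx e^{-0.32\pi^2}\cdot2e^{-1.28\pi^2}<3\times10^{-7},\qquad\chi(d_1)\approx\frac{e^{-1/10.24}}{10.24\,\pi}>0.028.$$

So Theorem 3.9 applies to this blur for every $\gamma\in[10^{-8},1)$. This includes the value $\gamma=0.9$ used there.

## 5. Conclusion

The linear convergence of PnP-FISTA and RED-APG does not extend to all problems once the iterates are clipped. Over symmetric denoisers, small steps preserve it for PnP-FISTA exactly below the condition number $\kappa_*$. Reduced momentum preserves it for both algorithms exactly up to $\alpha_*$. With DSG-NLM, the guide image can decide whether clipped PnP-FISTA converges.

Our kernel examples are worst-case constructions. They use large images and a full search window, and we have not estimated the size of the oscillations. The sharp thresholds for kernel denoisers with a small window remain open.
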